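# Which Scans Obey the FC-Limit? The Price of Scan Order in Dependency Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Takabatake and Akaho showed that pseudo-Gibbs sampling with random scan does not amplify the error of a dependency network: the full conditional divergence from any distribution to the model distribution is at most the average error of the tables, called the FC-limit. We ask which other rules for selecting nodes share this property. For every stationary ergodic scan, we determine exactly how far the FC-limit can be exceeded. The excess is zero only for random scan, up to immediate repetitions of a node. With three or more nodes it is infinite for every scan that visits all nodes within a bounded time, including sequential scan and random reshuffling. We then prove that sequential scan does admit a guarantee on sparse networks whose table entries are bounded below. If the FC-limit is $\varepsilon$, the distribution at the end of a sweep exceeds it by $O(\sqrt\varepsilon)$, uniformly in the number of nodes and with no assumption on the target or on mixing. Neither sparsity nor the lower bound on the entries can be dropped.

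**Keywords:** Dependency networks, Pseudo-Gibbs sampling, Scan order, Full conditional divergence, Incompatible conditional distributions

## 1 Introduction

This paper determines how the accuracy guarantee of a dependency network depends on the order in which its nodes are updated.

In a dependency network (Heckerman et al., 2000), node $i$ holds a table $\theta_i(X_i\mid X_{-i})$ that is learned separately from the other tables. Usually no joint distribution has all these tables as its full conditionals. The model distribution $\pi$ is therefore defined by pseudo-Gibbs sampling, which repeatedly selects a node and redraws its variable from its table. The selection rule is called the *scan*. In genuine Gibbs sampling the scan does not affect the limiting distribution, but in pseudo-Gibbs sampling it is part of the model.

For random scan, Takabatake and Akaho (2021, 2026) proved that every distribution $p$ satisfies

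$$FC(p\|\pi)\le FC_{\lim}(p). \tag{1}$$

The left side is the average error of the full conditionals of $\pi$, and the right side is the average error of the tables. This inequality needs no mixing assumption, and it is their justification for learning each node separately. For sequential scan, which Heckerman et al. used, they give a geometric picture suggesting similar behavior, but no bound.

We ask which scans obey Eq. (1), and obtain the following results.

1. We give an exact formula for the worst-case excess $FC(p\|\pi)-FC_{\lim}(p)$ of every stationary ergodic scan (Section 3.1).
2. We show that Eq. (1) characterizes random scan (Section 3.2).
3. We show that if a scan never produces some finite pattern of updates, a small FC-limit gives no control of $FC(p\|\pi)$. For Markov scans this is the only obstruction (Sections 3.3 and 3.4).
4. We prove a dimension-free substitute for Eq. (1) for sequential scan on sparse networks with entries bounded below, and show that both hypotheses are needed (Section 4).

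Section 2 sets up general scans. Sections 3 and 4 state the results, Section 5 discusses earlier work, and Section 6 concludes. The Appendix contains the proofs.

## 2 Dependency Networks and Scans

Let $X=\{X_i\}_{i=0}^{n-1}$ consist of $n\ge2$ variables with finitely many values, and let $X_{-i}$ omit $X_i$. We write $\langle f\rangle_p$ for the expectation of $f$ under $p$. Logarithms are natural.

### 2.1 Nodes

We abbreviate $\theta_i(x_i\mid x_{-i})$ to $\theta_i(x)$ and call $x_{-i}$ a *context* of node $i$. Node $i$ *reads* node $j\ne i$ if its table depends on $x_j$. An update of node $i$ has the transition matrix $T_i$ given by

$$(\mu T_i)(x)=\mu(x_{-i})\,\theta_i(x).$$

This is the m-projection of $\mu$ onto the manifold $E(\theta_i)$ of distributions whose $i$-th full conditional is $\theta_i$. In particular, $T_i^2=T_i$.

A network is *positive* if all its table entries are positive. It is *regular* if each node has a value that receives positive probability in every context. Our theorems concern positive networks, and regular ones serve as their limits in the proofs.

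### 2.2 Scans

A *scan* is a stationary ergodic sequence $(I_t)_{t\in\mathbb Z}$ of nodes such that $c_i=\Pr\{I_0=i\}>0$ for all $i$. It is independent of the randomness used in the updates. The state $X^{t+1}$ is obtained from $X^t$ by updating node $I_t$. There are three standard examples.

- *Random scan* draws the $I_t$ independently.
- *Sequential scan* repeats the sweep $0,1,\dots,n-1$.
- *Random reshuffling* concatenates independent uniform permutations of the nodes.

The last two are made stationary by starting at a uniform position within a sweep.

Because $T_i^2=T_i$, an immediate repetition does not change the distribution of the state. A sequence of nodes is a *reduced word* if adjacent letters differ. The *reduced past* $R_t$ is obtained from $\cdots I_{t-2}I_{t-1}$ by collapsing each run of equal letters to one letter. Almost surely it contains every node infinitely often.

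**Lemma 1.** *Consider a regular network. For each reduced word $R=\cdots r_2r_1$ containing every node infinitely often, the limit*

$$\pi^R=\lim_{\ell\to\infty}\mu T_{r_\ell}\cdots T_{r_1}$$

*exists, does not depend on $\mu$, and is continuous in the tables. Pseudo-Gibbs sampling has a stationary version in which the law of $X^t$ given the whole scan is $\pi^{R_t}$. From any initial state, the output frequencies converge almost surely to $\pi=\mathbb E\,\pi^{R_0}$.*

We call $\pi$ the *model distribution*. For sequential scan, let $\pi^k$ be the stationary law just before node $k$ is updated. Then $\pi$ is the centroid $\frac1n\sum_k\pi^k$, and $\pi^0$ is the distribution at the end of a sweep.

### 2.3 Full Conditional Divergence

Following Takabatake and Akaho (2026), define

$$FC(p\|q)=\sum_i c_i\left\langle\log\frac{p(X_i\mid X_{-i})}{q(X_i\mid X_{-i})}\right\rangle_p,$$

$$FC_{\lim}(p)=\sum_i c_i\,\varepsilon_i(p),\qquad \varepsilon_i(p)=KL(p\|E(\theta_i))=\left\langle\log\frac{p(X_i\mid X_{-i})}{\theta_i(X)}\right\rangle_p .$$

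For a positive network, $\pi$ is positive, and both $FC(p\|\pi)$ and $FC_{\lim}(p)$ are finite and continuous in $p$. The point masses used in our examples can therefore be replaced by nearby positive distributions.

## 3 The Price of a Scan

The *price* of a scan is

$$\Delta=\sup\bigl[FC(p\|\pi)-FC_{\lim}(p)\bigr],$$

where the supremum runs over all finite sets of values, all positive networks on the $n$ nodes, and all distributions $p$. Compatible tables give $\Delta\ge0$. Eq. (1) says that random scan has price zero.

### 3.1 An Exact Formula

For a nonempty finite reduced word $w$, let

$$m(w)=\Pr\{R_0\text{ ends in }w\}.$$

If $w$ does not end in $i$ and $m(w)>0$, put

$$a_i(w)=\frac{m(wi)}{m(w)+m(wi)},$$

and let $\alpha_i$ be the infimum of $a_i(w)$ over all such $w$.

To interpret these numbers, let $R^{(i)}$ be $R_0$ with its last letter removed if that letter is $i$. This is the part of the past that $X_{-i}$ can record. Stationarity gives

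$$\begin{aligned}
\Pr\{R^{(i)}\text{ ends in }w\}&=m(w)+m(wi),\\
\Pr\{R^{(i)}\text{ ends in }w,\ I_0=i\}&=\Pr\{R_1\text{ ends in }wi\}=m(wi).
\end{aligned}\tag{2}$$

It also shows that $m(wi)>0$ implies $m(w)>0$. Thus $a_i(w)$ is the probability that node $i$ is updated next, given that $R^{(i)}$ ends in $w$. Its weighted average over words of a fixed length is $c_i$, so $\alpha_i\le c_i$.

**Theorem 2.** *Every scan has price*

$$\Delta=\sum_i c_i\log\frac{c_i}{\alpha_i},$$

*where the right side is $+\infty$ if some $\alpha_i$ is zero.*

For the lower bound, we build a network that tracks the recent updates. It enters a certain context of node $i$ mainly at the moments when node $i$ is least likely to be updated. The value of $X_i$ seen in that context is then often stale.

### 3.2 Scans with Price Zero

**Theorem 3.** *The following are equivalent.*

1. *Eq. (1) holds for every positive network and every $p$.*
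2. *$R_0$ has the same law as under random scan with probabilities $c_i$.*
3. *Every positive network has the same model distribution as under random scan with probabilities $c_i$.*

When $n=2$, the reduced past alternates, so every scan satisfies these conditions. Two-node examples therefore cannot reveal the problem. For general $n$, the conditions hold for the scan that chooses uniformly among the nodes other than the one just updated.

### 3.3 Scans with a Forbidden Word

A reduced word $w$ is *forbidden* if $m(w)=0$.

**Theorem 4.** *Suppose that a scan has a forbidden word. For every $\varepsilon>0$ there are a positive network and a positive distribution $p$ such that*

$$FC_{\lim}(p)<\varepsilon,\qquad FC(p\|\pi)>1/\varepsilon .$$

If $n\ge3$ and every node is updated at least once in any $L$ consecutive steps, then the word $0101\cdots$ of length $L$ is forbidden. Theorem 4 therefore covers sequential scan, forward–backward scan, all other periodic scans, and random reshuffling.

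The distribution $p$ in the theorem depends on $\varepsilon$. The theorem rules out a uniform guarantee such as Eq. (1), but not consistency for one fixed positive target.

### 3.4 Markov Scans

Let the scan be a Markov chain with $M_{ji}=\Pr\{I_1=i\mid I_0=j\}$. If $w$ ends in $j\neq i$, then $m(wi)=m(w)M_{ji}+m(wi)M_{ii}$. Hence

$$m(wi)=\frac{M_{ji}}{1-M_{ii}}\,m(w),\qquad \alpha_i=\min_{j\ne i}\frac{M_{ji}}{1-M_{ii}+M_{ji}}. \tag{3}$$

There is also a multiplicative bound, which is Eq. (1) when $\gamma=1$.

**Theorem 5.** *If $\gamma>0$ and $M_{ji}\ge\gamma c_i$ for all $i,j$, then every positive network and every $p$ satisfy*

$$FC(p\|\pi)\le FC_{\lim}(p)/\gamma .$$

Theorems 4 and 5 together cover all Markov scans. If $M_{ji}=0$ for some $j\ne i$, the word $ji$ is forbidden. Otherwise we may average $M$ with the identity matrix. By Eq. (3) this leaves $m$, and hence $\pi$, unchanged, and Theorem 5 then applies with some $\gamma>0$.

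For example, take $n\ge3$ and modify sequential scan so that at each step, with probability $\gamma$, it jumps to a uniformly chosen node. This scan has price exactly $\log(1/\gamma)$, and it obeys Eq. (1) up to the factor $1/\gamma$.

## 4 Sequential Scan

In this section the scan is sequential and $c_i=1/n$.

### 4.1 Two Ways to Fail

The construction behind Theorem 4 uses many values per variable. For sequential scan, binary variables suffice, and there are two separate sources of failure.

**Theorem 6.** *In each of the following classes there is a sequence of positive networks and distributions $p$ along which $FC_{\lim}(p)\to0$, while $FC(p\|\pi)\to\infty$ and $\max_kFC(p\|\pi^k)\to\infty$.*

1. *There are three binary variables.*
2. *The variables are binary, $n\to\infty$, $p$ is uniform, and all table entries converge uniformly to $1/2$.*

The first class is sparse but has entries near zero. The second has entries near $1/2$ but is dense.

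### 4.2 A Dimension-Free Bound

A network is *$(d,\eta)$-local* if each node reads at most $d$ nodes, each node is read by at most $d$ nodes, and all table entries are at least $\eta>0$. This class includes bounded-degree Ising models with bounded couplings and fields at any fixed temperature, so it allows exponentially slow mixing.

**Theorem 7.** *There is a constant $C=C(d,\eta)$ with the following property. Take a $(d,\eta)$-local network of any size and any distribution $p$, and put $\varepsilon=FC_{\lim}(p)$. Then*

$$FC(p\|\pi^k)\le\varepsilon+C\sqrt\varepsilon\qquad\text{for every }k, \tag{4}$$

*and the centroid satisfies both*

$$FC(p\|\pi)\le\varepsilon+C\sqrt\varepsilon+C\left(\frac{\log n}{n}\right)^{1/3}\qquad\text{and}\qquad FC(p\|\pi)\le C\varepsilon^{1/10}. \tag{5}$$

As in Eq. (1), nothing is assumed about $p$. It may be the true distribution or the empirical distribution of the training data.

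The difficulty is that $\pi^k$ need not be a Markov field on a sparse graph. However, the state at one sweep is such a field once the states one sweep earlier and one sweep later are given. We prove a concentration inequality under this conditioning and transfer it to $p$ by a change of measure whose cost is $n\varepsilon$.

## 5 Related Work

Heckerman et al. (2000) introduced dependency networks and studied their sequential sampler by Markov chain perturbation theory. The interpretation of updates as m-projections is due to Takabatake and Akaho (2021, 2026) and, independently, Kuo and Wang (2019). Chen and Ip (2015) and Kuo and Wang (2019) studied how the stationary distribution of an incompatible sampler depends on the scan. Neither this dependence nor the special behavior of two variables is new here.

The closest result is Eq. (1). The Jensen step in the upper bound of Theorem 2 comes from Takabatake and Akaho's proof of it. Lin, Smith and Zhao (2026) bound the joint divergence $KL(\pi\|p)$ for incompatible block updates. They control a global error, but require random scan and a block factorization of entropy for $p$. We know of no earlier dimension-free bound on full conditional divergence for sequential scan without a mixing or weak-dependence assumption.

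He et al. (2016), Gaitonde and Mossel (2024), and Blanca and Rafid (2026) study mixing times under different scans. Their conditionals are compatible, so all scans have the same limit. For compatible local tables, the detectability lemma of Aharonov et al. (2009) relates a sweep to its single-node updates in $L^2$, and is a linear relative of Theorem 7.

The numbers $\alpha_i$ resemble the unpredictability parameter of Santha and Vazirani (1986). Our proofs use coupling from the past (Propp and Wilson, 1996) and regeneration (Athreya and Ney, 1978). Lemma 9 below is a form of the concentration inequality of Chatterjee (2007).

## 6 Conclusion

The FC-limit characterizes random scan. Any other scan pays the exact price $\sum_ic_i\log(c_i/\alpha_i)$, which measures how well the variables can anticipate that a node will not be updated. With three or more nodes, sequential scan has infinite price. Random jumps restore a multiplicative guarantee on all positive networks, and locality restores a dimension-free guarantee without changing the scan.

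We have not determined the optimal exponents in Theorem 7. In particular, we do not know whether $\sqrt\varepsilon$ in Eq. (4) can be replaced by $\varepsilon$.

## Appendix

### Proof of Lemma 1

Choose for each node a distinguished value whose probability is at least $\eta>0$ in every context. In a stretch of updates containing every node, the probability that the last update of each node writes its distinguished value is at least $\eta^n$. The stretch therefore contracts total variation by a factor $1-\eta^n$. Since $R$ contains infinitely many disjoint stretches of this kind, the limit exists and is independent of $\mu$. Convergence is uniform over a neighborhood of the given tables, which proves continuity. Bounded convergence makes $\pi$ continuous as well.

Drive the updates by independent uniform variables $U_t$, writing the distinguished value whenever $U_t<\eta$. The event above then merges all trajectories, and almost surely it occurs in both the past and the future. Starting in the remote past defines $X^t$ as a shift-equivariant function of $(I,U)$. Its law given the scan is $\pi^{R_t}$, because $T_i^2=T_i$.

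The product of an ergodic sequence and an independent i.i.d. sequence is ergodic. The ergodic theorem thus gives the output frequencies of this stationary version, and every other trajectory eventually merges with it. ∎

### Proof of Theorem 2: Upper Bound

Splitting according to the node updated at time 0 gives

$$\pi(x)=\sum_i\theta_i(x)\Pr\{X^0_{-i}=x_{-i},\ I_0=i\}. \tag{6}$$

An update of node $i$ does not change $X_{-i}$. Hence the law of $X^0_{-i}$ given the scan is the corresponding marginal of $\pi^{R^{(i)}}$, a function of $R^{(i)}$ alone. By Eq. (2) and martingale convergence, $\Pr\{I_0=i\mid R^{(i)}\}\ge\alpha_i$ almost surely. Therefore

$$\Pr\{X^0_{-i}=x_{-i},\ I_0=i\}\ge\alpha_i\,\pi(x_{-i}).$$

Put $r_i(x)=\theta_i(x)/\pi(x_i\mid x_{-i})$. Eq. (6) now yields $\sum_i\alpha_ir_i(x)\le1$, while

$$FC(p\|\pi)-FC_{\lim}(p)=\Bigl\langle\sum_ic_i\log r_i\Bigr\rangle_p . \tag{7}$$

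We may assume that all $\alpha_i$ are positive. By Jensen's inequality,

$$\sum_ic_i\log\frac{\alpha_ir_i(x)}{c_i}\le\log\sum_i\alpha_ir_i(x)\le0 .$$

Averaging over $p$ proves the upper bound. ∎

### A Network That Recognizes Words

Call a reduced word *long* if it splits into two parts that each contain every node. Any word $w$ in the definition of $\alpha_i$ can be extended to the left to a long word $w'$ with $m(w')>0$ and $a_i(w')\le a_i(w)$. To see this, partition the event that $R^{(i)}$ ends in $w$ according to the shortest long suffix of $R^{(i)}$ that extends $w$. By Eq. (2), $a_i(w)$ is a weighted average of $a_i$ over these suffixes.

Let $A$ be a set of nodes. For each $i\in A$, fix a long word $w^i$ not ending in $i$. Write $\mathbf 0$ for the all-zero state.

**Lemma 8.** *There is a family of regular networks, depending continuously on $\delta\in[0,\frac1{2n})$ and $\zeta_0,\dots,\zeta_{n-1}\in[0,1)$, with $\theta_l(\mathbf 0)=\zeta_l$ and the following property. If $R$ is as in Lemma 1 and does not end in $l$, then*

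$$\pi^R(X_{-l}=\mathbf 0_{-l})=\pi^R(\mathbf 0)+\delta h_l(R),\qquad \pi^{Rl}(\mathbf 0)=\zeta_l\bigl(\pi^R(\mathbf 0)+\delta h_l(R)\bigr). \tag{8}$$

*Here $h_l(R)\in[0,1]$ is continuous in the parameters, and it vanishes unless $l\in A$ and $R$ ends in $w^l$. In the latter case its value at $\delta=0$ is $\lambda_l=2^{2-n-|w^l|}$.*

**Proof.** *States.* The values are $*$, $\#$, $0$, and labels $(i,t)$. Fix $i\in A$ and write $w^ii=u_1\cdots u_{\ell+1}$, suppressing the dependence of $u$ and $\ell$ on $i$. Let $z^{i,0}$ be the all-$*$ state. Obtain $z^{i,t}$ from $z^{i,t-1}$ by overwriting node $u_t$. The value written is $0$ if position $t$ is the last occurrence of that node in $w^ii$, and the label $(i,t)$ otherwise. Thus $z^{i,\ell+1}=\mathbf 0$.

For $1\le t\le\ell$, call the context $z^{i,t}_{-u_t}$ of node $u_t$ the *step context* $(i,t)$. Three facts hold for $1\le t\le\ell$.

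**(F1)** The state $z^{i,t}$ does not contain both $*$ and $0$. Indeed, the first part of $w^i$ overwrites every $*$ and contains no last occurrence.

**(F2)** We have $z^{i,t}_{-l}=\mathbf 0_{-l}$ exactly when $l=i$ and $t=\ell$. Indeed, node $i$ receives $0$ only at step $\ell+1$, and node $u_\ell\neq i$ receives it at step $\ell$. In particular, no step context is all zero.

**(F3)** If $l\ne u_t$ and $z^{i,t}_{-l}$ is a step context $(i',t')$ of node $l$, then $(i',t')=(i,t+1)$.

To prove (F3), note that the context includes node $u_t$, which holds $0$ or a label. It is not all zero, so by (F1) it contains a label. This forces $i'=i$. Now $z^{i,t}$ and $z^{i,t'}$ agree outside node $l=u_{t'}$. No node ever returns to an earlier value, so all letters at positions in $(\min(t,t'),\max(t,t')]$ equal $l$. Since $u_t\ne l$, we have $t'>t$. Since the word is reduced, $t'=t+1$.

By (F3), each step context with $t\ge2$ differs from all other step contexts. It contains a label and no $\#$.

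*Tables.* Define the tables by the following rules, assigning all remaining probability to $\#$.

- In a context containing only $*$ and $\#$, write $*$ with probability $1/2$. In addition, for each $i$ such that this is the step context $(i,1)$, write the label $(i,1)$ with probability $\delta$.
- In a step context $(i,t)$ with $t\ge2$, write the value $z^{i,t}_{u_t}$ with probability $1/2$.
- In the all-zero context of node $l$, write $0$ with probability $\zeta_l$.

The value $\#$ always has positive probability, so the network is regular.

*Analysis.* Immediately after an update of node $j$, the rules leave only four possibilities:

- (a) the state lies in $\{*,\#\}^n$;
- (b) node $j$ holds $\#$;
- (c) the state is some $z^{i,t}$ with $1\le t\le\ell$ and $u_t=j$;
- (d) the state is $\mathbf 0$.

Suppose that the next node $l\ne j$ sees a step context $(i,t+1)$ with $t\ge1$. This excludes (a), (b) and (d). By (F3), the state is $z^{i,t}$ and $j=u_t$.

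Tracing backward, we find that $\pi^R(z^{i,\ell})=0$ unless $R=R'w^i$ for some $R'$. In that case

$$\pi^R(z^{i,\ell})=\delta h_i(R),\qquad h_i(R):=2^{1-\ell}\,\pi^{R'}(X_{-u_1}=*\cdots*).$$

Set $h_l(R)=0$ in all other cases. At $\delta=0$, every update preserves the uniform distribution on $\{*,\#\}^n$, so this distribution is $\pi^{R'}$ and $h_i(R)=\lambda_i$. Lemma 1 gives continuity.

Finally, let $R$ end in $j\ne l$. A state with $x_{-l}=\mathbf 0_{-l}$ has $x_j=0$, so it must be of type (c) or (d). By (F2), the only possibility of type (c) is $z^{l,|w^l|}$ with $l\in A$. This proves the first identity in Eq. (8). Updating node $l$ gives the second. ∎

### Proof of Theorem 2: Lower Bound

Fix numbers $a_i'>\alpha_i$, and choose long words $w^i$ with $m(w^i)>0$ and $a_i(w^i)<a_i'$. Apply Lemma 8 with all nodes in $A$ and with

$$\zeta_i=\delta\,\frac{c_i}{a_i'\,\lambda_i\,\bigl(m(w^i)+m(w^ii)\bigr)},\qquad\delta\to0 .$$

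By Eq. (8), the number $B=\sup_R\pi^R(\mathbf 0)$ satisfies $B\le(B+\delta)\max_i\zeta_i$. Hence $B=O(\delta^2)$. Apply the first identity in Eq. (8) to $R^{(i)}$. Eq. (2) and bounded convergence give

$$\pi(\mathbf 0_{-i})=\delta\lambda_i\bigl(m(w^i)+m(w^ii)\bigr)+o(\delta),$$

$$\Pr\{X^0_{-i}=\mathbf 0_{-i},\ I_0=i\}=\delta\lambda_i\,m(w^ii)+o(\delta).$$

Together with Eq. (6), these imply

$$\theta_i(\mathbf 0)\,\pi(\mathbf 0_{-i})=\delta^2\Bigl(\frac{c_i}{a_i'}+o(1)\Bigr),\qquad \pi(\mathbf 0)=\delta^2\Bigl(\sum_ic_i\frac{a_i(w^i)}{a_i'}+o(1)\Bigr).$$

For each $\delta$, mix the tables with uniform tables to make them positive. By continuity, a small enough mixing weight preserves both estimates.

The last sum is less than 1, so $\liminf_{\delta\to0} r_i(\mathbf 0)\ge c_i/a_i'$. Taking $p$ to be the point mass at $\mathbf 0$ in Eq. (7) gives $\Delta\ge\sum_ic_i\log(c_i/a_i')$. Now let $a_i'\downarrow\alpha_i$. ∎

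### Proof of Theorem 3

Assume condition 1. Since $\alpha_i\le c_i$, Theorem 2 forces $\alpha_i=c_i$ for all $i$. The numbers $a_i(w)$ for words of a fixed length are then at least $c_i$ and have weighted average $c_i$, so they all equal $c_i$. Therefore

$$m(i)=c_i,\qquad m(wi)=\frac{c_i}{1-c_i}\,m(w).$$

These equations determine the law of $R_0$, and random scan satisfies them. This proves condition 2. Condition 2 implies condition 3 by Lemma 1. Condition 3 implies condition 1 because random scan has $\alpha_i=c_i$. ∎

### Proof of Theorem 4

Write a shortest forbidden word as $wi$. Since $m(i)=c_i>0$, the word $w$ is nonempty, with $m(w)>0$ and $a_i(w)=0$. Extend $w$ to a long word $w^i$ with the same properties. Apply Lemma 8 with $A=\{i\}$, with $\zeta_l=e^{-\varepsilon/2}$ for all $l$, and with $\delta>0$ small enough that $\pi(\mathbf 0_{-i})>0$.

Almost surely, $w^ii$ occurs nowhere in $R_0$. Iterating the second identity in Eq. (8) along the last $k$ letters gives $\pi^{R_0}(\mathbf 0)\le e^{-k\varepsilon/2}$ for every $k$. Hence $\pi(\mathbf 0)=0$.

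Let $p$ be the point mass at $\mathbf 0$, and mix the tables with uniform tables. As the mixing weight tends to zero, $FC_{\lim}(p)\to\varepsilon/2$, whereas

$$FC(p\|\pi)\ge c_i\log\frac{\pi(\mathbf 0_{-i})}{\pi(\mathbf 0)}\to\infty .$$

Fix a small enough weight, and then perturb $p$ to make it positive. ∎

### Proof of Theorem 5

By continuity we may take $p$ positive. The case $\gamma=1$ is random scan, so let $\gamma<1$. Generate the scan using an independent coin at each step. With probability $\gamma$ there is a *restart*, and the node is drawn from $(c_i)$. Otherwise it is drawn using the transition matrix $(M_{ji}-\gamma c_i)/(1-\gamma)$, which also preserves $(c_i)$.

Let $W$ be the block of nodes from one restart up to, but not including, the next. Its length $L$ is geometric with mean $1/\gamma$. Given $L$, each letter has law $(c_i)$.

Applying a random block $W$ preserves $\pi$. Indeed, in the stationary process, the time back to the last restart before time 0 has the law of $L$. The state just before that restart has law $\pi$ and is independent of the block that follows it.

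Let $Q$ be the law of $(W,X^0,\dots,X^L)$ when $X^0\sim\pi$ is independent of $W$ and the updates use the tables. Let $P$ be the corresponding law when $X^0\sim p$ and the updates use the full conditionals of $p$. Under $P$, given $W$, every state has law $p$. The chain rule gives

$$KL(P\|Q)=KL(p\|\pi)+FC_{\lim}(p)/\gamma .$$

Now apply the chain rule with $X^0$ revealed last. The divergence between the laws of $(W,X^1,\dots,X^L)$ is at least that between the laws of $X^L$, which is $KL(p\|\pi)$. Given these variables, with $i$ the first letter of $W$, only $X^0_i$ is unknown. Its conditional law is $p(\cdot\mid X^1_{-i})$ under $P$ and $\pi(\cdot\mid X^1_{-i})$ under $Q$. Thus

$$KL(P\|Q)\ge KL(p\|\pi)+FC(p\|\pi).$$

Comparing the two displays proves the theorem. ∎

### Proof of Theorem 6

*Part 1.* Consider the update rules

$$x_0\leftarrow x_1\vee x_2,\qquad x_1\leftarrow x_2,\qquad x_2\leftarrow x_0\wedge\neg x_1,$$

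with one exception: when $x_0=x_2=0$, node 1 writes $1$ with probability $\delta\in(0,1)$.

A sweep starting with $x_1x_2=00$ ends in $010$ with probability $\delta$. A sweep starting with $x_1x_2\neq00$ ends in $110$ or $101$. From there the sampler follows the cycle

$$110\xrightarrow{0}110\xrightarrow{1}100\xrightarrow{2}101\xrightarrow{0}101\xrightarrow{1}111\xrightarrow{2}110 .$$

The sweep matrix therefore has a unique stationary distribution. It gives $\pi^2(100)=1/2$, $\pi(100)=1/6$, and $\pi^2(000)=\pi(000)=0$.

Mix the tables with uniform tables and let the mixing weight tend to zero. By uniqueness, the stationary laws converge to those just described. For the point mass $p$ at $000$, the term of node 0 makes both $FC(p\|\pi)$ and $FC(p\|\pi^2)$ diverge, while $FC_{\lim}(p)\to-\frac13\log(1-\delta)$. A diagonal sequence with $\delta\to0$ proves the claim.

*Part 2.* Let $n=2k$ and $h=n^{-1/4}$, and use the values $\pm1$. The first $k$ nodes write fair coins. Each of the last $k$ nodes has the table

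$$\theta_j(x)=\frac{e^{hx_j\chi}}{2\cosh h},\qquad\chi=x_0x_1\cdots x_{k-1}.$$

For uniform $p$, we have $FC_{\lim}(p)=\frac12\log\cosh h\to0$.

Put $S_t=x_k+\dots+x_{k+t-1}$, with $S_0=0$. The update of node 0 makes $\chi$ independent of its earlier value. Hence $\pi^1=\dots=\pi^k$, and

$$\pi^{k+t}(x)=2^{-n}(\cosh h)^{-k}\,e^{h\chi S_t}\cosh\bigl(h(S_k-S_t)\bigr)\qquad(0\le t\le k),$$

where $\pi^n=\pi^0$. Uniformly in $x$, it follows that

$$\begin{aligned}
\log\pi(x)&=\text{const}+h\max_t\bigl(\chi S_t+|S_k-S_t|\bigr)+O(\log n)\\
&=\text{const}+h\bigl(2\max_t\chi S_t-\chi S_k\bigr)+O(\log n).
\end{aligned}$$

Flipping one of the first $k$ variables flips $\chi$. Up to sign, the conditional log-odds of that variable under $\pi$ are therefore

$$D=2h\bigl(\max_tS_t+\min_tS_t-S_k\bigr)+O(\log n).$$

The divergence from a fair coin to a coin with log-odds $D$ is $\log\cosh(D/2)\ge|D|/2-\log2$. Under $p$, the sequence $S_t$ is a simple random walk. By Donsker's theorem, $(\max_t S_t+\min_t S_t-S_k)/\sqrt k$ converges in law to a variable that is not almost surely zero. Hence, for some $b>0$ and all large $n$,

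$$FC(p\|\pi)\ge bh\sqrt k-O(\log n)\to\infty .$$

For $\pi^0$ the log-odds are $2hS_k$, and the same conclusion follows. ∎

### Proof of Theorem 7

Throughout, $C$ denotes constants depending only on $d$ and $\eta$. Note that $\varepsilon\le\log(1/\eta)$. By continuity we may take $p$ positive.

**Lemma 9.** *Let $\nu$ be a positive distribution of $X$, and let $\Lambda=\sum_{j=0}^{n-1}\Lambda_j$, where $|\Lambda_j|\le b$ and $\mathbb E_\nu[\Lambda_j\mid X_{-j}]=0$. Suppose that changing one coordinate changes $\Lambda$ by at most $L$. Then, for $s\ge0$,*

$$\log\langle e^{s\Lambda}\rangle_\nu\le nbLs^2/2 .$$

**Proof.** Fix $x_{-j}$ and tilt $\nu(\cdot\mid x_{-j})$ by $e^{t\Lambda}$. The tilted mean of $\Lambda_j$ is zero at $t=0$. Its derivative in $t$ is the tilted covariance of $\Lambda_j$ and $\Lambda$, which is at most $bL$. Thus $\langle\Lambda_je^{s\Lambda}\rangle_\nu\le sbL\langle e^{s\Lambda}\rangle_\nu$. Summing over $j$ bounds the derivative of $\log\langle e^{s\Lambda}\rangle_\nu$ by $nbLs$. Integration finishes the proof. ∎

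For a positive distribution $q$, define

$$\Gamma_q(y)=\sum_j\left(\frac{\theta_j(y)}{q(y_j\mid y_{-j})}-1\right).$$

Since $\log u\le u-1$,

$$FC(p\|q)-FC_{\lim}(p)\le\frac1n\langle\Gamma_q\rangle_p . \tag{9}$$

Fix $k$, put $q=\pi^k$, and relabel the nodes cyclically so that the sweep starts at node 0. The sweep matrix

$$K(y,x)=\prod_i\theta_i(x_i\mid x_{<i},y_{>i})$$

satisfies $qK=q$. The states at three successive sweeps have the law

$$Q(z,y,x)=q(z)K(z,y)K(y,x).$$

For $s>0$, define

$$g_j(z,y)=\frac{\theta_j(y)}{Q(y_j\mid y_{-j},z)}-1,\qquad G=\sum_jg_j,\qquad V(y)=\log\sum_zQ(z\mid y)\,e^{sG(z,y)} .$$

**Lemma 10.** *The function $V$ has the following properties.*

1. *$s\Gamma_q\le V$.*
2. *Changing one coordinate changes $V$ by at most $C(1+s)$.*
3. *Every positive distribution $p$ satisfies $\langle V\rangle_p\le Cn\bigl(FC_{\lim}(p)+s^2\bigr)$.*

**Proof.** *Part 1.* We have

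$$\sum_z\frac{Q(z\mid y)}{Q(y_j\mid y_{-j},z)}=\sum_z\frac{Q(z,y_{-j})}{q(y)}=\frac1{q(y_j\mid y_{-j})}.$$

Thus $\Gamma_q(y)$ is the mean of $G$ under $Q(z\mid y)$, and Jensen's inequality applies.

*Part 2.* Join two nodes if one reads the other. This graph has degree at most $2d$. The coordinate $y_j$ occurs in at most $d+1$ factors of $K(z,y)$, each lying in $[\eta,1]$. Hence $|g_j|\le C$, and $g_j$ depends only on coordinates within distance two of $j$. Changing one coordinate of $y$ therefore changes both $G$ and $\log K(z,y)$ by at most $C$. The claim follows from

$$V(y)=\log\sum_zq(z)K(z,y)e^{sG(z,y)}-\log\sum_zq(z)K(z,y).$$

*Part 3.* Write $\varepsilon=FC_{\lim}(p)$. The proof has three steps.

*Concentration under $Q$.* Fix a reference value at each node, and let $y^{[j]}$ be $y$ with coordinate $j$ replaced by its reference value. Put

$$\rho_j(y,x)=\frac{K(y^{[j]},x)}{K(y,x)},\qquad\Lambda=\sum_j\rho_jg_j .$$

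Like $g_j$, the ratio $\rho_j$ is bounded by $C$ and depends only on coordinates within distance two of $j$. So changing one coordinate of $y$ changes $\Lambda$ by at most $C$.

The law of $y_j$ under $Q$ given $(z,y_{-j},x)$ is proportional to $Q(y_j\mid y_{-j},z)K(y,x)$. The mean of $\rho_jg_j$ under this law is zero, because

$$\sum_{y_j}Q(y_j\mid y_{-j},z)K(y,x)\,\rho_jg_j=K(y^{[j]},x)\sum_{y_j}\bigl(\theta_j(y)-Q(y_j\mid y_{-j},z)\bigr)=0 .$$

Apply Lemma 9 to $Q(y\mid z,x)$ and average over $z$. For every $x$, this gives

$$\log\sum_{z,y}Q(z,y\mid x)\,e^{s\Lambda}\le Cns^2 . \tag{10}$$

*Change of measure.* Let $K_p$ be the sweep matrix of genuine Gibbs sampling for $p$, and define the distribution

$$P(z,y,x)=p(y)\,K_p(y,x)\,Q(z\mid y)\,e^{sG(z,y)-V(y)} .$$

Under $P$, the states $z$ and $x$ are independent given $y$. Every intermediate state $(x_{<i},y_{\ge i})$, including $y$ and $x$, has law $p$. In particular,

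$$\langle\log(K_p/K)\rangle_P=\sum_i\varepsilon_i(p)=n\varepsilon .$$

We also have

$$\log\frac{P(z,y\mid x)}{Q(z,y\mid x)}=\log\frac{p(y)}{q(y)}-\log\frac{p(x)}{q(x)}+\log\frac{K_p(y,x)}{K(y,x)}+sG-V,$$

and the first two terms cancel in expectation.

Apply the variational inequality $\langle f\rangle_\mu\le KL(\mu\|\nu)+\log\langle e^f\rangle_\nu$ to $f=s\Lambda$ and the conditional laws of $(z,y)$ given $x$. Averaging over $x$ and using Eq. (10), we obtain

$$\langle V\rangle_p\le n\varepsilon+Cns^2+s\langle G-\Lambda\rangle_P . \tag{11}$$

*Removing the ratios.* Let $N_j$ be the set of nodes $i<j$ that read $j$. Then $\rho_j=\prod_{i\in N_j}f_i$, where

$$f_i=\frac{\theta_i(x_i\mid x_{<i},y^{[j]}_{>i})}{\theta_i(x_i\mid x_{<i},y_{>i})}\in[0,1/\eta].$$

If $x_i$ were drawn from $\theta_i(\cdot\mid x_{<i},y_{>i})$, the mean of $f_i$ would be 1. Under $P$ it is drawn from $p(\cdot\mid x_{<i},y_{>i})$ instead. Let $\tau_i$ be the total variation distance between these two laws. Then

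$$\bigl|\mathbb E_P[f_i-1\mid y,x_{<i}]\bigr|\le\tau_i/\eta .$$

In the telescoping sum

$$\rho_j-1=\sum_{i\in N_j}(f_i-1)\prod_{i'\in N_j,\ i'<i}f_{i'},$$

each product is bounded by $C$ and is determined by $(y,x_{<i})$. Therefore

$$\bigl|\mathbb E_P[\rho_j\mid y]-1\bigr|\le C\sum_{i\in N_j}\mathbb E_P[\tau_i\mid y].$$

Pinsker's and Jensen's inequalities give $\langle\tau_i\rangle_P\le\sqrt{\varepsilon_i(p)/2}$. Each $i$ belongs to at most $d$ sets $N_j$. Using the independence of $z$ and $x$ given $y$, we conclude that

$$\langle G-\Lambda\rangle_P=\sum_j\bigl\langle g_j\,(1-\mathbb E_P[\rho_j\mid y])\bigr\rangle_P\le C\sum_i\sqrt{\varepsilon_i(p)}\le Cn\sqrt\varepsilon .$$

Substitute this into Eq. (11) and use $2s\sqrt\varepsilon\le s^2+\varepsilon$. ∎

**Derivation of Eq. (4).** Eq. (9) and Lemma 10 give

$$FC(p\|\pi^k)-\varepsilon\le C(\varepsilon/s+s)\qquad\text{for all }s>0 .$$

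Taking the infimum over $s$ proves Eq. (4).

**Derivation of Eq. (5).** Put $\beta=(\log n/n)^{1/3}$ and $s=\sqrt\varepsilon+\beta$, so that $s\le C$. Let $V_k$ be the function of Lemma 10 for $q=\pi^k$.

The expression $q(x)\Gamma_q(x)$ is linear in $q$. Hence $\Gamma_\pi(x)$ is a convex combination of the numbers $\Gamma_{\pi^k}(x)$, and

$$s\Gamma_\pi\le\max_kV_k .$$

We select an approximate maximizer in a way that hardly disturbs the full conditionals of $p$. Draw $X\sim p$, and then draw an index $J$ with

$$\Pr\{J=k\mid X=x\}=\omega_k(x)\propto e^{\beta V_k(x)} .$$

The entropy of $\omega(x)$ is at most $\log n$, so

$$\max_kV_k\le\frac1\beta\log\sum_ke^{\beta V_k}\le\sum_k\omega_kV_k+\frac{\log n}\beta .$$

By part 2 of Lemma 10, the numbers $\log\bigl(\omega_k(x)/\omega_k(x^{[j]})\bigr)$, as $k$ varies, lie in an interval of length at most $C\beta$. A log-likelihood ratio with range $r$ gives a KL-divergence of at most $r^2/8$, by Hoeffding's lemma. The conditional mutual information therefore satisfies

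$$I(J;X_j\mid X_{-j})\le\bigl\langle KL\bigl(\omega(X)\,\|\,\omega(X^{[j]})\bigr)\bigr\rangle_p\le C\beta^2 .$$

Let $p_k$ be the law of $X$ given $J=k$. Then

$$\sum_k\Pr\{J=k\}\,\varepsilon_j(p_k)=\varepsilon_j(p)+I(J;X_j\mid X_{-j})\le\varepsilon_j(p)+C\beta^2 .$$

Apply part 3 of Lemma 10 to each pair $(V_k,p_k)$ and average over $k$. This yields

$$\frac1n\langle\Gamma_\pi\rangle_p\le\frac Cs\Bigl(\varepsilon+\beta^2+s^2+\frac{\log n}{n\beta}\Bigr)\le C(\sqrt\varepsilon+\beta).$$

With Eq. (9), this proves the first bound in Eq. (5).

For the second bound, observe that $\pi(\cdot\mid x_{-j})$ is a convex combination of the laws $\pi^k(\cdot\mid x_{-j})$. Convexity and nonnegativity of KL-divergence, together with Eq. (4), give

$$FC(p\|\pi)\le\sum_kFC(p\|\pi^k)\le Cn\sqrt\varepsilon .$$

This is at most $C\varepsilon^{1/10}$ if $\varepsilon=0$ or $n\le\varepsilon^{-2/5}$. Otherwise $\beta\le Cn^{-1/4}\le C\varepsilon^{1/10}$, and the first bound gives the claim. ∎
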